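# Predictive Quantile Regression with Many Mixed-Root Predictors: Sure Screening by Forward Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that forward selection by quantile partial correlation has the sure screening property when the predictors outnumber the observations and mix stationary, mildly integrated and unit-root series. The algorithm is run on the raw data, with no differencing and no knowledge of the roots. With $s$ relevant predictors among $p$, it finds within $(s\log p)^C$ steps every predictor whose coefficient exceeds $(s\log p)^C$ oracle standard errors. The same holds for least squares forward regression. Each predictor must have a Gaussian idiosyncratic component, but cross-sectional dependence is otherwise unrestricted. The proof shows that spuriously selected persistent series act together as a nearly optimal high-pass filter. An example shows that forward regression can fail completely when the spectra of the predictors are unrestricted.

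*Keywords: variable screening; forward selection; quantile regression; unit roots; spurious regression; growth-at-risk.*

## 1 Introduction

Growth-at-risk, a low conditional quantile of future output growth (Adrian et al., 2019), is now forecast from databases with more series than dates. These series differ widely in persistence. Many growth rates are close to white noise, while interest rates and valuation ratios behave almost like random walks. A forecaster who screens such a database needs to know whether the algorithm survives this mixture.

Chen and Lee (2024) study screening by the quantile partial correlation (QPC) of Li et al. (2015) and Ma et al. (2017). For bounded, stationary, geometrically $\beta$-mixing predictors they establish uniform convergence of sample QPCs, with a bound that worsens as dependence grows. Their analysis treats the conditioning sets as fixed and assumes that relevant predictors have large population QPCs. Their simulations show something that this theory does not explain. The forward algorithm QPCFR, which conditions on all its earlier selections, found every relevant predictor in every experiment. This includes the most persistent designs, where the competing algorithm QPCS did not. We ask how much persistence QPCFR can tolerate.

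Near a unit root, both of the usual arguments break down. Sample correlations of independent random walks do not tend to zero (Phillips, 1986), so there is no population QPC to estimate and early selections can be spurious. The eigenvalue analysis of greedy methods (Das and Kempe, 2011) requires the number of steps $k$ to exceed $s/\lambda(k)$, where $\lambda(k)$ is the smallest eigenvalue of a sample correlation matrix of about $k$ predictors. For random walks $\lambda(k)$ is of order at most $1/k$, so taking more steps does not help.

Sure screening originates with Fan and Lv (2008). It is known for forward selection with independent observations, both for means (Wang, 2009) and for quantiles (Honda and Lin, 2023). Yousuf (2018) and Ing (2020) treat stationary series. Huang et al. (2025) allow unit roots in the response, but their exogenous predictors are stationary, and their Remark 3.4 leaves the case of many unit-root predictors open. With $p>n$ persistent predictors, the available theory concerns penalized least squares. Mei and Shi (2024) give rates for the LASSO. Chen et al. (2026) prove oracle properties for certain minimizers of nonconvex programs, allowing cointegration. For quantiles, Fan et al. (2023) allow mixed roots with $p/n\to0$.

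We prove sure screening for the unmodified QPCFR algorithm, with its data-dependent conditioning sets, for $p\ge n$ mixed-root predictors. No mixing, restricted eigenvalue or population QPC condition is assumed. For fixed $s$ the required signal is optimal up to logarithms, and it decreases with persistence, from $n^{-1/2}$ for a stationary predictor to $n^{-1}$ for a random walk. The theorem also covers least squares forward regression. It therefore answers the question of Huang et al. for a broad class of predictors without cointegration.

The main step is to show that spurious selections repair the design. Phillips (1998) showed that many independent random walks can represent another one, and randomized range finders rest on a similar fact (Halko et al., 2011). Those results use freshly drawn regressors. Here each regressor is the most extreme of $p$ candidates, under a criterion whose denominator favors series with little low-frequency variation. We show that the selected series span the low frequencies nevertheless.

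Section 2 defines the model and algorithms. Section 3 states the theory, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

We write $\rho_\tau(u)=u(\tau-1(u<0))$ and $\psi_\tau(u)=\tau-1(u<0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $x\in\mathrm{SG}(\Gamma)$ if $Ee^{w'x}\le e^{w'\Gamma w}$ for all $w$. Positive constants $c,C$ depend only on $\tau$ and on a constant $D\ge1$ appearing in the assumptions.

## 2 Model Framework and QPC Screening Approach

We observe
$$Y_{t+1}=\beta_0+X_t'\beta+\varepsilon_{t+1},\qquad t=1,\dots,n.$$
Let $X_j\in\mathbb R^n$ be the $j$th column of the design $X$. The set $M_*=\{j\ge1:\beta_j\neq0\}$ has at most $s$ elements, where $s\ge1$.

Let $S_k$ be the set selected in the first $k$ steps. Let $Q_k$ be the projection onto the orthogonal complement of $\mathbf 1$ and the columns in $S_k$.

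**Forward algorithm.** Start from $S_0=\emptyset$. For $k=0,1,\dots$:

1. Compute $\psi_k\in\mathbb R^n$ as a measurable function of $Y$ and the selected columns.
2. Add the smallest index $j\notin S_k$ that maximizes the score $|\psi_k'Q_kX_j|/\|Q_kX_j\|$. Denote the maximal score by $\gamma_k$.

**QPCFR** obtains $\psi_k$ by applying $\psi_\tau$ to the residuals of the quantile regression of $Y$ on $\mathbf 1$ and $X_{S_k}$. Any measurable choice of minimizer is allowed. Its score is $\sqrt{n\tau(1-\tau)}$ times the absolute sample QPC. **Forward regression** (FR) takes $\psi_k=Q_kY$. The customary number of steps is $\lfloor n/\log n\rfloor$.

For $\phi\in[0,1]$, let $\Sigma_\phi$ be the covariance matrix of $n$ observations of an AR(1) process with root $\phi$, unit innovation variance and initial value zero. Predictor $j$ has a root $\phi_j$, which may depend on $n$. Put
$$B_j=1+n(1-\phi_j),\qquad \mathrm{se}_j=\sqrt{B_j}/n .$$
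The number $B_j$ counts the roughly independent stretches in series $j$. The number $\mathrm{se}_j$ is the order of the standard error of $\beta_j$ when all other coefficients are known.

## 3 Theory of QPC Forward Selection

### 3.1 Conditions on mixed-root processes

**Assumption 3.1.** Each predictor has the form $X_j=U_j+\xi_j$. The vectors $\xi_j\sim N(0,\Sigma_{\phi_j})$ are independent of each other and of $(U,\varepsilon)$, and $U_j\in\mathrm{SG}(D\Sigma_{\phi_j})$ for each $j$.

**Assumption 3.2.** Let $\mathcal F_t$ be generated by the predictors and errors dated $t$ or earlier.

- For QPCFR: given $\mathcal F_t$, the error $\varepsilon_{t+1}$ has $\tau$-quantile zero. Its conditional density is at most $D$ everywhere and at least $1/D$ on $[-1/D,1/D]$. Also $E(e^{|\varepsilon_{t+1}|/D}\mid\mathcal F_t)\le2$.
- For FR: $E(e^{u\varepsilon_{t+1}}\mid\mathcal F_t)\le e^{Du^2}$ for all real $u$.

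**Assumption 3.3.** We have $p\ge n$ and $\|\beta\|\le p^D$. There are an integer $L\ge s\log p$ and an integer power $K$ of $L$, with $L^{400}\le K\le n^{1/4}$, such that every predictor is either *slow* ($B_j\le L$) or *fast* ($B_j\ge K^4$).

**Remark 1.** Assumption 3.1 restricts only the marginal law of each $U_j$, so it allows strong common factors. Up to rescaling, it holds for $X_t=\mathrm{diag}(\phi_j)X_{t-1}+\eta_t$ started at zero whenever $(\eta_t,\varepsilon_t)$ is i.i.d. Gaussian, $E\eta_t=0$, the variances are bounded, and the smallest eigenvalue of the covariance matrix is bounded away from zero. Errors may thus be correlated with the shocks to the predictors. Cointegration and lags of the response are excluded.

Assumption 3.3 asks for one gap among the time scales $B_j$. The algorithm does not use its location, and Proposition 3.1 shows that the gap exists in the standard models. The exponents have not been optimized, and the results are meant asymptotically.

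### 3.2 Theoretical properties of forward selection

A random walk has squared norm of order $n^2$. The best fixed projection that removes $K$ dimensions reduces this to order $n^2/K$ in expectation. The first theorem says that every forward algorithm does nearly as well once it has selected enough slow series.

**Theorem 1 (self-whitening).** Under Assumptions 3.1 and 3.3, any forward algorithm has the following property with probability at least $1-C/p$. If $S_K$ contains at least $K/L^{24}$ slow predictors, then
$$\max_{j\ \mathrm{slow}}\|Q_KX_j\|^2\le L^{91}\,\frac{n^2}{K}.$$

The next theorem is the main result.

**Theorem 2 (sure screening).** Under Assumptions 3.1–3.3, QPCFR and FR each satisfy, with probability at least $1-C/p$,
$$\sum_{j\notin S_{2K}}\left(\beta_j/\mathrm{se}_j\right)^2\le K^5 .$$
In particular, $S_{2K}$ contains every $j$ with $|\beta_j|\ge K^3\,\mathrm{se}_j$.

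The proof has two stages. While few slow predictors have been selected, each fast selection reduces the loss substantially. Hence the algorithm either succeeds or accumulates slow predictors. In the second case Theorem 1 applies, and the excess loss then falls geometrically.

**Proposition 3.1.** Suppose that Assumptions 3.1 and 3.2 hold, $p\ge n$ and $\|\beta\|\le p^D$. Suppose also that either

- (a) the roots take at most $G$ distinct values, anywhere in $[0,1]$; or
- (b) for some $\alpha<1$, each predictor has $B_j\le\log p$ or $1-\phi_j\ge n^{-\alpha}$.

There is a constant $C_*$, depending only on $G$ or $\alpha$, with the following property. If $(s\log p)^{C_*}\le n$, then with probability at least $1-C/p$ the algorithm (QPCFR or FR) selects within $(s\log p)^{C_*}$ steps every $j$ such that
$$|\beta_j|\ge(s\log p)^{C_*}\sqrt{\frac{1-\phi_j+1/n}{n}} .$$

Case (a) with $G=1$ is uniform over a common root in $[0,1]$. Case (b) allows any numbers of stationary, mildly integrated, local-to-unity and unit-root predictors, each with its own root.

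The order $\mathrm{se}_j$ cannot be improved. With unit-variance Gaussian errors independent of $X$, setting $\beta_j$ to zero changes the law of the data by a Kullback–Leibler divergence of $\beta_j^2E\|X_j\|^2/2\le C(\beta_j/\mathrm{se}_j)^2$. So no method detects a coefficient of size $o(\mathrm{se}_j)$.

A second step turns screening into exact selection.

**Proposition 3.2.** Let $\hat M$ consist of the $j\in S_{2K}$ whose deletion from $S_{2K}$ raises the minimized loss by more than $K^2$. The loss is the sum of check losses for QPCFR and the sum of squares for FR. Under the conditions of Theorem 2, if $|\beta_j|\ge K^3\mathrm{se}_j$ for all $j\in M_*$, then $P(\hat M=M_*)\ge1-C/p$.

## 4 Examples

### 4.1 The DGPs of Chen and Lee (2024)

Both of their simulation designs are Gaussian VAR(1) models with a common root $\phi$, four relevant predictors and fixed coefficients. The innovation covariance matrix has smallest eigenvalue at least $\phi^2$ in the first design and at least $(1-\rho)/(1+\rho)$ in the second.

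Start the processes at zero and let $p\ge n$ grow polynomially in $n$. By Proposition 3.1(a), QPCFR finds all four predictors in a polylogarithmic number of steps, with probability tending to one uniformly over $\phi\in[0.2,1]$. The robustness that they observed at $\phi=0.8$ therefore extends asymptotically to the unit root.

### 4.2 A DGP with predictors on every time scale

Independence of the predictors and a strong signal are not enough for forward selection to succeed.

Let $n$ be odd and put $f=\lceil\sqrt{\log n}\rceil$. Divide the Fourier frequencies $2\pi i/n$, $1\le i<n/2$, into bands. Band 1 has $i\le f$, and band $g\ge2$ has $2^{g-2}f<i\le2^{g-1}f$. Let $P_g$ project onto the sines and cosines of band $g$.

For each nonempty band, include $\lceil\exp(\log^3n)\rceil$ irrelevant predictors with law $N(0,P_g)$. These are stationary Gaussian series. Let $X_1,X_2$ be standard Gaussian random walks, and let $Y=X_1+X_2+\varepsilon$ with $\varepsilon\sim N(0,I)$. All predictors and $\varepsilon$ are independent. A column with $Q_kX_j=0$ receives score zero.

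**Proposition 4.1.** With probability tending to one, FR selects neither $X_1$ nor $X_2$ in its first $\lfloor n/\log n\rfloor$ steps.

Here the true model has $R^2\to1$. If the irrelevant series were replaced by any mixture of independent Gaussian white noises and random walks, Proposition 3.1 would give success in polylogarithmically many steps.

## 5 Summary

Forward selection by quantile partial correlation keeps the sure screening property under mixed roots, because its spurious selections filter out the stochastic trends. Persistence lowers the signal size that it needs.

The results have limits. The polynomial exponents are large, and each predictor needs a Gaussian idiosyncratic component. We have not analyzed QPCS or the EBIC stopping rule. Proposition 4.1 concerns least squares and band-limited predictors, so it does not decide whether the gap in Assumption 3.3 is necessary for autoregressive predictors.

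## A Proofs

### A.1 Introduction of auxiliary lemmas

We may assume that $p$, and hence $L$, exceeds a large constant, since otherwise the bound $1-C/p$ is trivial. Put
$$N=K/L^{24},\qquad m=K/L^{41},\qquad \sigma^2=L^3n/m^2=L^{85}n/K^2 .$$

**Normalization.** Let $Z$ be the lag matrix and $\Psi_\phi=(I-\phi Z)^{-1}$. Then $\Sigma_\phi=\Psi_\phi\Psi_\phi'$ and $\|\Psi_\phi\|\le\min\{n,(1-\phi)^{-1}\}$. The identities
$$\Psi_1^{-1}\Psi_\phi=I-(1-\phi)Z\Psi_\phi,\qquad \Psi_\phi^{-1}\Psi_1=I+(1-\phi)Z\Psi_1$$
give $B_j^{-2}\Sigma_1\preceq\Sigma_{\phi_j}\preceq4\Sigma_1$.

Scores are invariant to the scale of a column. Multiply the slow columns by $L/\sqrt n$ and the fast columns by $\sqrt{B_j/n}$, and rescale $\beta$ accordingly. From each slow $\xi_j$ keep a Gaussian component with covariance $\Sigma=\Sigma_1/n$, and move the independent remainder into $U_j$. We use these units through Section A.8. They have the following properties.

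- For slow $j$, we have $\xi_j\sim N(0,\Sigma)$ and $U_j,X_j\in\mathrm{SG}(CL^2\Sigma)$. The eigenvalues of $\Sigma$ are $\lambda_i=\{4n\sin^2\frac{(2i-1)\pi}{4n+2}\}^{-1}\asymp n/i^2$, and $\lambda_1\le n$.
- For fast $j$, we have $X_j\in\mathrm{SG}(\Gamma_j)$, where $\Gamma_j$ has diagonal entries at most $C$ and norm at most $Cn/K^4$. The $\ell$-step prediction variance of $\xi_j$ is at least $c\min(1,\ell K^4/n)$.

**Bounds on the design.** By Hsu et al. (2012), $x\in\mathrm{SG}(\Gamma)$ implies $P\{\|x\|^2>C(\operatorname{tr}\Gamma+u\|\Gamma\|)\}\le e^{-u}$ for all $u>0$.

Let $\Pi_i$ project onto the eigenvectors of $\Sigma$ after the first $i$. Let $\mathsf M$ be the projection that averages within $K^2$ consecutive blocks of dates, each of length at most $\lceil n/K^2\rceil$. Then $\operatorname{tr}(\Pi_i\Sigma)\le Cn/i$, and both $\operatorname{tr}((I-\mathsf M)\Sigma)$ and $\operatorname{tr}(\mathsf M\Gamma_j)$ are at most $Cn/K^2$. Union bounds give, with probability at least $1-C/p$,
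$$\max_{t,j}|X_{tj}|\le L^2,\tag{A.1}$$
$$\max_{j\ \rm slow}\|(I-\mathsf M)X_j\|^2+\max_{j\ \rm fast}\|\mathsf MX_j\|^2\le CL^3n/K^2,\tag{A.2}$$
and, for every slow $j$,
$$\|\Pi_mU_j\|^2\le m\sigma^2,\qquad\|\Pi_KX_j\|^2\le CL^2n/K,\qquad\|(I-\Pi_K)\Sigma^{-1/2}X_j\|^2\le CL^2K.\tag{A.3}$$
With the same probability, every set $T$ of at least $m$ slow indices satisfies
$$\|\Pi_m(\xi_j)_{j\in T}\|^2\le C(n/m+|T|Ln/m^2)\le|T|\sigma^2.\tag{A.4}$$
For (A.4), take $u=4|T|L$ and use a $1/2$-net of the unit sphere of $\mathbb R^T$. Under Assumption 3.2 we also have $\max_t|\varepsilon_{t+1}|\le L^2$ with this probability. We intersect all events below with these.

**Lemma 1.** Let $\mu$ be Gaussian with any mean and covariance $\Sigma$, and put $\Delta=\lambda_{3K}\sqrt{K/L}$. Let $A$ be a union of at most $K$ sets $\{x:(a_i'x)^2>\|Q_ix\|^2\}$, where the $Q_i$ are orthogonal projections whose kernels lie in a common subspace of dimension $K$. Suppose that
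$$\|\Sigma^{-1/2}u\|\le L^{-1/2},\qquad\max_i\|Q_iu\|^2\le\Delta .$$
If $H=\{x:|v'x|\le r\}$ and $\delta=r/|v'u|\le1/2$, then
$$\mu(H)\le\delta,\qquad\mu(A\cap H)\le C\delta\mu(A)+Ce^{-4L}.$$

Let $J$ be the set of slow indices outside $M_*$. Let $\mathcal G$ be generated by $U$, $\varepsilon$ and the $\xi_j$ with $j\notin J$. Given $\mathcal G$, the response is fixed, and the columns in $J$ are independent with laws $\mu_j=N(U_j,\Sigma)$. Define
$$A_k=\bigcup_{i<k}\{x:|\psi_i'Q_ix|>\gamma_i\|Q_ix\|\},\qquad\nu_k=|S_k\cap J| .$$
No column outside $S_k$ lies in $A_k$. Since $X$ has a density and $p\ge n$, its columns span $\mathbb R^n$ almost surely. Thus $\gamma_i=0$ only if $Q_i\psi_i=0$, in which case the $i$th set is empty. So $A_k$ has the form in Lemma 1 for $k\le K$.

**Lemma 2.** Let $\mathcal H$ be a finite $\mathcal G$-measurable family of Borel sets. With probability at least $1-C/p$, for all $k\le K$ and $H\in\mathcal H$,
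$$\sum_{j\in J\setminus S_k}\mu_j(A_k)\le(\nu_k+3)\log p,\tag{A.5}$$
$$(\log2)\,\#\{j\in S_k\cap J:X_j\in H\}\le\sum_{j\in S_k\cap J}\mu_j(H)+\sum_{j\in J\setminus S_k}\mu_j(H\cap A_k)+\log(p^2|\mathcal H|).\tag{A.6}$$

Split a coefficient vector $b$ into its slow and fast parts $b^{\rm sl}$ and $b^{\rm fa}$, and define
$$y_k(b)=\frac{\|b^{\rm sl}\|}{\sqrt{kL}}+\|b^{\rm fa}\|,\qquad z(b)=\frac{\|b\|}{\sqrt{NL}},\qquad\omega(x)=\sqrt{1+x^2}-1 .$$
The function $\omega$ is convex and comparable to $\min(x^2,|x|)$.

**Lemma 3.** With probability at least $1-C/p$, the following hold for all $k\le3K$ and all $d=b_0\mathbf 1+Xb$ with $1\le\|b\|_0\le k$.

- (a) For all $r>0$, $\#\{t:|d_t|\le r\}\le CkL+Cnr/y_k(b)$. If $y_k(b)\ge1$, the same bound holds for $\#\{t:|\varepsilon_{t+1}-d_t|\le r\}$.
- (b) $\sum_t\omega(d_t)\ge cn\,\omega(y_k(b))$ and $\|d\|^2\ge cn\,y_k(b)^2$.
- (c) If $\|b^{\rm sl}\|_0\le2N$, then (b) holds with $z(b)$ in place of $y_k(b)$.

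The excess loss is $\mathcal L(d)=\sum_t\{\rho_\tau(\varepsilon_{t+1}-d_t)-\rho_\tau(\varepsilon_{t+1})\}$ for QPCFR and $\mathcal L(d)=\|\varepsilon-d\|^2-\|\varepsilon\|^2$ for FR. Let $\mathcal D$ be the set of vectors $d=b_0\mathbf 1+Xb$ with $\|b\|_0\le3K$ and $\|d\|\le p^{D+3}$.

**Lemma 4.** With probability at least $1-C/p$, the following hold for all $d,g\in\mathcal D$. For QPCFR,
$$\mathcal L(d)\ge c\sum_t\omega(d_t)-CKL,\qquad\sum_t(|g_t|-|\varepsilon_{t+1}-d_t|)_+\le(D+1)\|g\|^2+CKL .$$
For FR, $\mathcal L(d)\ge\|d\|^2/2-CKL$.

### A.2 Proof of Lemma 1

Put $F_i(x)=(a_i'x)^2-\|Q_ix\|^2$ and $F=\max_iF_i$. Then $A=\{F>0\}$. Let $A^+=\{F>-\Delta\}$.

*Step 1: enlarging $A$ costs a constant factor.* In the span of the first $3K$ eigenvectors of $\Sigma$, choose a $K$-dimensional subspace $W$ orthogonal to every $a_i$ and to every kernel. Then
$$F(x)=F(x-P_Wx)-\|P_Wx\|^2 .$$
Since $\Sigma\succeq\lambda_{3K}P_W$, we can write $x=x^\circ+\sqrt{\lambda_{3K}}\,g$, with $g\sim N(0,P_W)$ independent of $x^\circ$. Condition on $x^\circ$ and on the coordinate of $g$ along $P_Wx^\circ$ (along any direction of $W$ if this vector is zero). Then $F(x)=\lambda_{3K}(a-\chi)$, where $a$ is fixed and $\chi$ is chi-square with $q=K-1$ degrees of freedom.

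Laurent and Massart (2000, Lemma 1) give $P(\chi\le q-4\sqrt{qL})\le e^{-4L}$. At any point $w\ge q-6\sqrt{qL}$, the logarithmic derivative of the density of $\chi$ is $(q-2-w)/(2w)\le6\sqrt{L/q}$. Hence, above $q-4\sqrt{qL}$, the density is at most $e^7$ times its value at distance $\sqrt{K/L}$ to the left. It follows that $P(\chi<a+\sqrt{K/L})\le e^7P(\chi<a)+e^{-4L}$, and so
$$\mu(A^+)\le e^7\mu(A)+e^{-4L}.$$

*Step 2: slicing along $u$.* Put $\eta=\|\Sigma^{-1/2}u\|$ and write $x=x^\perp+\zeta u/\eta$, where $\zeta\sim N(0,1)$ is independent of $x^\perp$. For fixed $x^\perp$, the slab $H$ is a $\zeta$-interval of length $2\delta\eta\le\eta$. This proves $\mu(H)\le\delta$.

Suppose that the line contains a point $x_0\in A\cap H$ with coordinate $|\zeta_0|\le3\sqrt L$. Choose $i$ with $F_i(x_0)>0$. The function $h\mapsto F_i(x_0+hu)$ is a quadratic whose leading coefficient is at least $-\Delta$. It therefore exceeds $-\Delta$ throughout $[0,1]$ or throughout $[-1,0]$, according to the sign of its linear term.

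So $A^+$ contains one half of the interval $[\zeta_0-\eta,\zeta_0+\eta]$. This interval contains the section of $H$, and the normal density varies on it by a factor of at most $e^8$. Integrating over $x^\perp$ gives
$$\mu(A\cap H)\le2e^8\delta\mu(A^+)+P(|\zeta|>3\sqrt L).$$
Step 1 completes the proof. ∎

### A.3 Proof of Lemma 2

Condition on $\mathcal G$.

The proof of (A.5) is a sample compression argument (Littlestone and Warmuth, 1986). For $T\subseteq J$, let $A_k^T$ be the set $A_k$ obtained by running the algorithm on the columns in $T\cup J^c$, when there are at least $k$ of them. It is independent of the columns in $J\setminus T$. The probability that these columns all avoid $A_k^T$ while $\sum_{j\in J\setminus T}\mu_j(A_k^T)>(|T|+3)\log p$ is therefore at most $p^{-|T|-3}$. Sum over $k\le K$ and $|T|\le K$. Since $A_k=A_k^T$ for $T=S_k\cap J$, this proves (A.5).

For (A.6), fix an ordered list of $k$ indices. Up to null sets, the algorithm selects this list exactly when two conditions hold. The first involves only the listed columns. The second is that every unlisted column in $J$ avoids the set $A_k$ computed from the list. Indeed, ties with an unlisted column of $J$ have probability zero unless $Q_i\psi_i=0$, and in that case the choice depends only on the indices.

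Thus, given the selected indices and columns, the remaining columns in $J$ are independent with laws $\mu_j(\cdot\mid A_k^c)$. The variable
$$V=\prod_{j\in J}\frac{1+1_H(X_j)}{1+\mu_j(H)}$$
has mean one. In its conditional expectation given the selections, an unselected index contributes the factor
$$\frac{1+\mu_j(H\mid A_k^c)}{1+\mu_j(H)}\ge\frac{1+\mu_j(H\setminus A_k)}{1+\mu_j(H)}\ge e^{-\mu_j(H\cap A_k)} .$$
A selected index contributes at least $2^{1_H(X_j)}e^{-\mu_j(H)}$. Apply Markov's inequality to this conditional expectation, and take a union bound over $k$ and $H$. ∎

### A.4 Proof of Lemma 3

*(a)* By scaling, it suffices to count the dates with $|\theta\varepsilon_{t+1}-d_t|\le r$ when $y_k(b)=1$, $\theta\in[0,1]$ and $r\le1$. The count is zero if $|b_0|>p^2$. There is a deterministic net of at most $e^{C_1kL}$ values of $(\theta,b_0,b,r)$ such that passing to the net requires enlarging $r$ by at most $2/n$. This changes the claimed bound by a constant.

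Fix a net point and condition on $(U,\varepsilon)$. Put $q=\lceil(C_1+2)kL\rceil$, and divide the dates into $q$ blocks of length at most $2n/q$. For $\ell\le2n/q$, the $\ell$-step prediction variance of $\sum_jb_j\xi_j$, given the past of all the $\xi_j$, is at least
$$c\{\|b^{\rm sl}\|^2\ell/n+\|b^{\rm fa}\|^2\min(1,\ell K^4/n)\}\ge c\,\ell q/n .$$
The conditional probability that the date $\ell$ steps ahead is counted is thus at most $Cr\sqrt{n/(\ell q)}$. Summing over $\ell$, the conditional expected count from any date to the end of its block is at most $M=1+Crn/q$.

We now use the moment argument of Khas'minskii (1959). Let $V$ be the count in one block. Expanding $V^i$ over ordered dates and conditioning successively gives $E(V^i\mid\text{earlier blocks})\le i!M^i$. Hence $E(e^{V/(2M)}\mid\text{earlier blocks})\le2$. The total count therefore exceeds $4Mq$ with probability at most $2^qe^{-2q}\le e^{-q}$. A union bound over the net and over $k$ proves (a).

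*(b)* By (a), $|d_t|\ge c\,y_k(b)$ at $3n/4$ or more dates.

*(c)* If $\|b^{\rm fa}\|\ge\|b\|/2$, then $y_k(b)\ge z(b)$ and (b) applies. Otherwise put $d^{\rm sl}=b_0\mathbf 1+Xb^{\rm sl}$. Part (a) with $k=2N$ shows that $|d_t^{\rm sl}|\ge c\,z(b)$ at $3n/4$ or more dates. By (A.2),
$$\|\mathsf Md-d^{\rm sl}\|^2\le CL^3n\|b\|^2/K=CL^{-20}n\,z(b)^2 .$$
So $|(\mathsf Md)_t|\ge c\,z(b)/2$ at $n/2$ or more dates. Jensen's inequality within blocks, applied to $\omega$ and to the square, finishes the proof. ∎

### A.5 Proof of Lemma 4

By Lemma 3(b) and (A.1), the coefficients of the vectors in $\mathcal D$ are bounded by $p^C$. On this range all expressions in the lemma are $p^C$-Lipschitz in the coefficients. It therefore suffices to treat a deterministic net of $e^{CKL}$ coefficient vectors. At a net point, $d_t$ and $g_t$ are $\mathcal F_t$-measurable. Write $E_t$ for expectation given $\mathcal F_t$.

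Let $W_t=\rho_\tau(\varepsilon_{t+1}-d_t)-\rho_\tau(\varepsilon_{t+1})$. The lower bound on the density gives
$$E_tW_t=\int_0^{d_t}\{P(\varepsilon_{t+1}\le x\mid\mathcal F_t)-\tau\}\,dx\ge2c_1\omega(d_t).$$
Also $|W_t|\le|d_t|$ and $|W_t-\rho_\tau(-d_t)|\le2|\varepsilon_{t+1}|$. So $W_t-E_tW_t$ has conditional sub-exponential norm at most $C\min(|d_t|,1)$. For a small constant $u>0$, it follows that $E_te^{-uW_t}\le e^{-uc_1\omega(d_t)}$.

Next, $V_t=(|g_t|-|\varepsilon_{t+1}-d_t|)_+$ lies in $[0,|g_t|]$ and satisfies $E_tV_t\le Dg_t^2$. Hoeffding's lemma gives $E_te^{V_t}\le e^{(D+1)g_t^2}$.

For FR, $E_t\exp\{(\varepsilon_{t+1}d_t-d_t^2/4)/(4D)\}\le1$.

In each case, multiplying over $t$ gives a nonnegative supermartingale. Markov's inequality and a union bound over the net yield the three claims. ∎

### A.6 Proof of Theorem 1

*Step 1: a small family of slabs.* We use the perceptron construction of covers for linear classes (Zhang, 2002). Let $w$ be a unit vector, and start from $v_2=0$. While some $j\in J$ has $|(\Pi_mw-v_2)'U_j|>\sigma$, add $\pm\Pi_mU_j/(m\sigma)$ to $v_2$, with the sign of that inner product.

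By (A.3), each update lowers $\|\Pi_mw-v_2\|^2$ by more than $1/m$. The process therefore stops within $m$ updates, with $\|\Pi_mw-v_2\|\le1$. The result lies in a $\mathcal G$-measurable set of at most $(2p+1)^m$ vectors.

Approximate $(I-\Pi_m)w$ to within $\sigma/(L^2\sqrt n)$ by a point $v_1$ of a fixed net of size at most $(3p)^m$. Then $v=v_1+v_2$ satisfies, for all $j\in J$,
$$\|\Sigma^{1/2}(w-v)\|\le2\sigma,\qquad|(w-v)'X_j|\le2\sigma+|(\Pi_mw-v_2)'\Pi_m\xi_j|.\tag{A.7}$$
Apply Lemma 2 to the family $\mathcal H$ of all slabs $H_v=\{x:|v'x|\le4\sigma\}$ of this form. Here $\log(p^2|\mathcal H|)\le CmL$.

*Step 2: contraction.* Suppose that $S_K$ contains at least $N$ slow indices. Then $\nu_K\ge N-s\ge mL^{16}$. For $i=0,\dots,8$, let $k_i$ be the first $k$ with $\nu_k=mL^{2i}$. Put $\theta_k=\|Q_k\Sigma^{1/2}\|$, which is nonincreasing in $k$.

Fix $i\ge1$ and write $k=k_i$, $k'=k_{i-1}$ and $\nu=\nu_k$. We claim that
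$$\eta\,\theta_k\le L^2\sigma,\qquad\text{where }\eta=\min\{L^{-1/2},\sqrt\Delta/\theta_{k'}\}.\tag{A.8}$$
Suppose not. Choose unit vectors $w$ and $e$ with $w=Q_kw$ and $w'\Sigma^{1/2}e=\theta_k$. Put $u=\eta\Sigma^{1/2}e$, and take $v$ from Step 1.

Since $w$ is orthogonal to every selected column, (A.4) and (A.7) show that at least $3\nu/4$ of the columns in $S_k\cap J$ lie in $H_v$.

On the other hand, $|v'u|\ge\eta\theta_k-2\sigma\ge L^2\sigma/2$. Write $A_k=A_{k'}\cup A'$, where $A'$ is the union of the sets from steps $k',\dots,k-1$. Every projection from these steps maps $u$ to a vector of norm at most $\eta\theta_{k'}\le\sqrt\Delta$. Lemma 1 is deterministic, so it applies to the realized $A'$, $u$ and $H_v$, with $\delta\le8/L^2$.

Using (A.5) at $k'$ and at $k$, the right side of (A.6) is at most
$$\frac{8\nu}{L^2}+(\nu_{k'}+3)L+\frac C{L^2}(\nu+3)L+Cpe^{-4L}+CmL\le\frac{C\nu}L .$$
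This contradicts the count $3\nu/4$ and proves (A.8).

*Step 3: iteration.* Since $\Delta\ge cnK^{-3/2}L^{-1/2}$ and $K\ge L^{400}$, we have $L^4\sigma^2/\Delta\le L^{90}K^{-1/2}\le K^{-1/4}$. Thus (A.8) gives
$$\theta_{k_i}^2\le\max\{L^5\sigma^2,\ K^{-1/4}\theta_{k_{i-1}}^2\}.$$
Eight iterations from $\theta_{k_0}^2\le n$ yield $\theta_K^2\le L^{90}n/K^2$. For slow $j$, (A.3) now gives
$$\|Q_KX_j\|^2\le2\theta_K^2\|(I-\Pi_K)\Sigma^{-1/2}X_j\|^2+2\|\Pi_KX_j\|^2\le L^{93}n/K.\tag{A.9}$$
Multiplying by $n/L^2$ restores the original units. ∎

### A.7 Proof of Theorem 2

We treat QPCFR first, on the events of Theorem 1 and Lemmas 3 and 4. The rescaled coefficients are at least $|\beta_j|/(L\sqrt n\,\mathrm{se}_j)$ in absolute value, where $\beta_j$ is in the original units. It therefore suffices to prove, in the rescaled units, that $\sum_{j\notin S_{2K}}\beta_j^2\le K^4/n$. Suppose that this fails.

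At step $k\le2K$, let $b$ be the estimation error of the slopes, $d=b_0\mathbf 1+Xb$ the error of the fitted values, and $e=\varepsilon-d$ the residual vector. Write $\mathcal L_k=\mathcal L(d)$, $y=y_{3K}(b)$ and $z=z(b)$. The sequence $\mathcal L_k$ is nonincreasing.

We have $\|X\beta\|_1\le p^{D+2}$. Comparison with the fit $\beta_0\mathbf 1$ then shows that $\mathcal L_k\le p^C$ and $d\in\mathcal D$. By supposition $\|b\|>K^2/\sqrt n$ at every step, so
$$\min(y,z)\ge K^{3/2}/\sqrt{3nL}.$$
Lemmas 3 and 4 consequently give
$$\mathcal L_k\ge cn\,\omega(y)\ge1,\qquad\text{and}\qquad\mathcal L_k\ge cn\,\omega(z)\ \text{ if }\|b^{\rm sl}\|_0\le2N.\tag{A.10}$$

*Step 1: the best score is large.* Let $k<2K$. By optimality there are subgradients $\psi_t^*\in\partial\rho_\tau(e_t)$ such that $\psi^*=Q_k\psi^*$.

Almost surely at most $k+1$ residuals vanish. To see this, take any $k$ columns and any $k+2$ dates, and form the square matrix with rows $(1,X_{t,S}',Y_{t+1})$. The latest response has a density given the other entries, and its cofactor is almost surely nonzero. So the matrix is nonsingular. It follows that $\|\psi_k-\psi^*\|\le\sqrt{2K}$.

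By convexity,
$$\mathcal L_k\le-\psi^{*\prime}d\le(\gamma_k+\sqrt{2K})\Lambda_k,\qquad\Lambda_k=\sum_{j\in M_*\setminus S_k}|b_j|\,\|Q_kX_j\| .$$
Suppose that for some $w\in\{y,z\}$ and some $\kappa\le K/L^{18}$ we have
$$\mathcal L_k\ge cn\,\omega(w),\qquad\Lambda_k\le\sqrt{n\kappa}\,w.\tag{A.11}$$
Then $\mathcal L_k/(\sqrt{n\kappa}\,w)\ge c\sqrt{n/\kappa}\min(w,1)\ge2K$. Therefore
$$\gamma_k\ge K,\qquad\gamma_k^2\ge\frac{cn\min(w,1)^2}\kappa,\qquad\gamma_k^2\ge\frac{c\,\mathcal L_k}{\kappa\max(w,1)}.\tag{A.12}$$

*Step 2: a large score reduces the loss.* For real numbers $e,g$,
$$\rho_\tau(e-g)+\rho_\tau(e+g)-2\rho_\tau(e)=(|g|-|e|)_+ .$$
Together with the subgradient inequality, this shows that for $\psi\in\{\psi_k,\psi^*\}$ and any $g$ in the span of $\mathbf 1$ and $X_{S_{k+1}}$,
$$\mathcal L_k-\mathcal L_{k+1}\ge\psi'g-\sum_t(|g_t|-|e_t|)_+ .$$
Assume that $\gamma_k\ge K$. Let $j$ be the next selected index, and let $x=\pm Q_kX_j/\|Q_kX_j\|$, with the sign chosen so that $\psi_k'x=\gamma_k$. We use three choices of $g$.

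First, take $g=\gamma_kx/(2D+2)$. Lemma 4 gives
$$\mathcal L_k-\mathcal L_{k+1}\ge c\gamma_k^2.\tag{A.13}$$

Second, suppose that $y\ge1$. Take $r=c_2y\gamma_k^2/n$, with $c_2$ small enough that Lemma 3(a) gives $\#\{t:|e_t|\le r\}\le\gamma_k^2/4$. Use Cauchy–Schwarz at these dates and $(a-r)_+\le a^2/(4r)$ at the others. This gives $\sum_t(h|x_t|-|e_t|)_+\le h\gamma_k/2+h^2/(4r)$ for $h>0$. With $g=r\gamma_kx$ we obtain
$$\mathcal L_k-\mathcal L_{k+1}\ge r\gamma_k^2/4=cy\gamma_k^4/n.\tag{A.14}$$

Third, suppose that $y\ge1$ and $j$ is fast. Lemma 3(b) gives $\|Q_kX_j\|\ge c\sqrt n$, so $|\psi^{*\prime}X_j|\ge c\sqrt n\gamma_k$. Take $g=\pm rX_j/L^2$, whose entries are at most $r$ in absolute value. By Lemma 3(a), the reduction in loss is at least
$$cr\sqrt n\gamma_k/L^2-r(CKL+Cnr/y).$$
Since $\sqrt n\gamma_k\ge K^3$, the term $CKL$ is negligible. Optimizing over $r$, and using (A.13) when $y<1$, we obtain
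$$\mathcal L_k-\mathcal L_{k+1}\ge cL^{-4}\gamma_k^2\max(y,1)\qquad\text{whenever }j\text{ is fast}.\tag{A.15}$$

*Step 3: many slow predictors are selected.* Suppose that $S_K$ contains fewer than $N$ slow indices. For $k<K$ we then have $\|b^{\rm sl}\|_0\le2N$ and
$$\Lambda_k\le\sqrt s\,\|b\|L^2\sqrt n\le L^3\sqrt{nN}\,z .$$
So (A.11) holds with $w=z$ and $\kappa=L^6N=K/L^{18}$. Since $y\ge z\sqrt{N/(3K)}$, inequalities (A.12) and (A.15) show that each fast selection reduces the loss by at least
$$\frac{c\,\mathcal L_k}{L^{10}\sqrt{NK}}=\frac{cL^2}K\,\mathcal L_k .$$
There are at least $K/2$ fast selections. Hence $\mathcal L_K\le p^Ce^{-cL^2}<1$, which contradicts (A.10).

*Step 4: convergence after filtering.* By Step 3, Theorem 1 applies. For $K\le k<2K$, (A.1) and (A.9) give
$$\Lambda_k\le\sqrt s\,\big(\|b^{\rm sl}\|\sqrt{L^{93}n/K}+\|b^{\rm fa}\|L^2\sqrt n\big)\le L^{48}\sqrt n\,y .$$
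So (A.11) holds with $w=y$ and $\kappa=L^{96}$. Combine (A.12) with (A.13) when $y<1$, and with (A.14) when $y\ge1$. In both cases
$$\mathcal L_k-\mathcal L_{k+1}\ge cL^{-192}\mathcal L_k .$$
Thus $\mathcal L_{2K}\le p^C\exp(-cK/L^{192})<1$. This contradicts (A.10) and proves the theorem for QPCFR.

*Forward regression.* Lemmas 3 and 4 give (A.10) with $\omega(w)$ replaced by $w^2$. Convexity gives $\mathcal L_k\le2\gamma_k\Lambda_k$, and each step reduces the loss by exactly $\gamma_k^2$. The bounds on $\Lambda_k$ in Steps 3 and 4 therefore give $\mathcal L_k-\mathcal L_{k+1}\ge c\mathcal L_k/\kappa$, with $\kappa=K/L^{18}$ and $\kappa=L^{96}$ respectively. The same two contradictions follow. ∎

### A.8 Proof of Propositions 3.1 and 3.2

For Proposition 3.1, let $L_0=\lceil s\log p\rceil$ and $L_{i+1}=L_i^{1600}$. In case (a), one of the $G+1$ intervals $(L_i,L_{i+1})$, $0\le i\le G$, contains no $B_j$. Take $L=L_i$. In case (b), take $L=L_0$, and note that $L^{1600}\le n^{1-\alpha}$ when $C_*$ is large. In both cases, for large $C_*$, Assumption 3.3 holds with $K=L^{400}$ and $K^3\le(s\log p)^{C_*}$. Apply Theorem 2.

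For Proposition 3.2, Theorem 2 gives $M_*\subseteq S_{2K}$. All fits on subsets of $S_{2K}$ have errors in $\mathcal D$, by the comparison used in Section A.7. By Lemma 4, every such subset that contains $M_*$ has minimized excess loss in $[-CKL,0]$. So deleting an irrelevant index raises the loss by at most $CKL<K^2$.

Deleting a relevant index forces $\|b\|>K^2/\sqrt n$. By Lemmas 3(b) and 4, the excess loss is then at least $cK^3/L-CKL>K^2$. ∎

### A.9 Proof of Proposition 4.1

Put $\ell=\log^3n$ and $n_g=\operatorname{rank}P_g\le2^gf$. There are $O(\log n)$ bands.

*The irrelevant predictors cover their bands.* Fix a unit vector $v$ in the range of $P_g$. With probability at least $e^{-\ell/2}$, a column of band $g$ has component at least $\sqrt\ell/2$ along $v$ and squared norm at most $2n_g$ orthogonal to $v$. The probability that no column does so is at most $\exp(-e^{\ell/2})$. A union bound over $1/n$-nets shows that, with probability tending to one,
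$$\max_{j\in\text{band }g}\frac{|v'X_j|}{\|X_j\|}\ge c\|v\|\min(1,\ell/n_g)^{1/2}\quad\text{for all }g\text{ and all }v\in\operatorname{range}P_g.\tag{A.16}$$
A spherical cap of angle $a$ in dimension $2f$ has probability at least $(a/C)^{2f}$. Hence, with probability tending to one, some column of band 1 makes an angle of at most $e^{-\ell/(4f)}$ with $P_1Y$.

*The first step.* A normalized Fourier coefficient of a random walk at frequency $2\pi q/n$, $q<n/2$, has variance at most $Cn^2/q^2$. So for $i=1,2$ and $g\ge2$,
$$E\|P_gX_i\|^2\le Cn^2/(2^gf).\tag{A.17}$$
In particular $\|(Q_0-P_1)X_i\|=o_P(n)$. By Donsker's theorem, the Gram matrix of $Q_0X_1/n$ and $Q_0X_2/n$ converges in law to an almost surely nonsingular matrix.

The squared sample correlations of $X_1$ and $X_2$ with $Y$ are therefore bounded away from one in probability. The best squared correlation in band 1 tends to one, and those in the other bands tend to zero. So, with probability tending to one, the first selection is the column of band 1 best aligned with $P_1Y$. After this step, $\|P_1Q_1X_i\|/n$ is bounded away from zero in probability for $i=1,2$, and
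$$a_n:=\|P_1Q_1Y\|=O_P\big(n\exp\{-(\log n)^{5/2}/8\}\big).$$

*The residual remains much larger than $a_n$.* Given $X$, the probability that $Y$ lies within distance $a<1$ of a fixed subspace of dimension at most $n/2$ is at most $a^{n/2}$. There are at most $\exp(2n\log^2n)$ sets of at most $n/\log n$ columns. Hence, with probability tending to one,
$$\|Q_kY\|\ge\exp(-6\log^2n)\quad\text{for all }k\le n/\log n.\tag{A.18}$$

*Later steps.* Suppose that selections $2,\dots,k$ all come from bands $g\ge2$. Then $Q_k$ commutes with every $P_g$, and $P_1Q_k=P_1Q_1$. Let $\gamma$ be the best current score in the bands $g\ge2$. By (A.16),
$$\|P_gQ_kY\|\le C\gamma\max(1,n_g/\ell)^{1/2}\qquad(g\ge2).$$
Thus $\|Q_kY\|^2\le a_n^2+Cn\gamma^2$, and (A.18) gives $a_n=o_P(\gamma)$ uniformly in $k$. Every score in band 1 is at most $a_n$. For $i=1,2$, the score of $X_i$ is at most
$$\frac{a_n\|X_i\|+C\gamma\sum_{g\ge2}\|P_gX_i\|\max(1,n_g/\ell)^{1/2}}{\|P_1Q_1X_i\|}.$$
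The sum does not depend on $k$. By (A.17), its expectation is at most $Cn(f^{-1/2}+\ell^{-1/2}\log n)=o(n)$. Both scores are therefore $o_P(\gamma)$, uniformly in $k$.

On a single event of probability tending to one, the next selection thus comes again from a band $g\ge2$. Induction on $k$ completes the proof. ∎
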